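# Nearest neighbor regression for strong mixing processes: the distance to the law under independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the law of the $k$ nearest neighbor regression estimate for a stationary process with $\alpha(j)=O(j^{-a})$ to its exact law for an independent sample. We assume $k\ge\log^3n$, weights that are constant on a fixed number of blocks of ranks, a local tail bound of exponent $q$ for single observations and for pairs, and a lower bound on the response density. Up to a factor $\log^4n$, the Kolmogorov distance is at most of order $(k^{a+1}/n^a)^{1/(a+2)}$. If $q>2$ and $a\ge q/(q-2)$, it is also at most of order $(k/n)^{1-2/a}$, and the smaller of the two orders, capped at one, is attained in the worst case. The bounds can be far below the Berry–Esseen order $k^{-1/2}$, and they hold in total variation under $\beta$-mixing. With enough moments and suitable $k$, they yield asymptotic normality and higher order expansions for the studentized estimate.

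**Keywords:** nearest neighbor, $\alpha$-mixing processes, asymptotic normality, Edgeworth expansion, confidence interval.

**JEL:** C14 - C22.

## 1 Introduction

For independent data, asymptotic normality of nearest neighbor ($k$-NN) regression estimates goes back to Royall (1966), Mack (1981) and Stute (1984).

For dependent data, Yakowitz (1987) studied the quadratic error. Yoshihara (1988) and Mehra, Ramakrishnaiah and Sudhakara Rao (1991) proved central limit theorems for rank nearest neighbor estimates, and Boente and Fraiman (1990) did so for robust estimates. Rakotomarolahy (2012), our starting point, states that for strongly mixing series the $k$-NN estimate has the same normal limit as under independence. Recent work bounds the neighbor radii (Gao, Hou and Lin, 2026) and the error for spatial functional data (Bouka, 2026). For the kernel density estimate, which is a linear statistic, Kuffner, Lee and Young (2019) quantify the departure from normality.

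That local smoothing hides dependence to first order is known as whitening by windowing (Hart, 1996). We ask to what order it does so. A central limit theorem cannot answer this, even with an optimal Berry–Esseen bound, because the law under independence is itself generally at distance $k^{-1/2}$ from the normal law. We therefore compare the two laws directly.

Theorem 2.1 bounds their distance, with no term $k^{-1/2}$ and no smoothness of the regression function. It covers studentized estimates, and also some responses of infinite variance, for which no normal limit is available. Theorem 2.2 shows that the bound is exact up to logarithms when $q>2$ and $a\ge q/(q-2)$. We know of no earlier determination of this distance.

Three ideas are borrowed. Replacing observations one at a time under strong mixing follows Rio (1995). The gain from smoothing by a Poisson variable is familiar from the method of Chen (1975); see Barbour, Holst and Janson (1992). Signed weights that cancel the bias appear in Samworth (2012). The main additional step is the identity (2.8), which removes the random neighbor radius without any approximation.

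Section 2 contains the results and their proofs. Section 3 applies them to autoregressive models, and Section 4 concludes. A covariance inequality is proved in the appendix.

## 2 Nearest neighbor regression estimate

Let $(\underline X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary in $\mathbb R^d\times\mathbb R$. Fix $\underline x$, and let $m(\underline x)$ and $v(\underline x)$ be the conditional mean and variance of $Y_0$ there. Let $\mathcal F_s$ be generated by the observations up to time $s$, and $\mathcal F^s$ by those from time $s$ on. Put

$$\alpha(j)=\sup_{A\in\mathcal F_0,\,B\in\mathcal F^j}|P(A\cap B)-P(A)P(B)|.$$

The coefficient $\beta(j)\ge\alpha(j)$ is the total variation distance between the joint law of these two parts of the process and the product of their laws.

We suppose that $\|\underline X_0-\underline x\|$ has a continuous distribution function, and let $U_i$ be its value at $\|\underline X_i-\underline x\|$. Then $U_i$ is uniform on $[0,1]$. Write $Y_{(i)}$ for the response of the $i$-th nearest neighbor of $\underline x$ among $n$ observations, and put $\tau=k/n$.

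Fix $0=t_0<t_1<\dots<t_r=1$. Put $k_l=\lfloor t_lk\rfloor$, with $k$ large enough for these numbers to be distinct. The estimate is

$$m_n(\underline x)=\sum_{l=1}^r\frac{b_l}{k_l}\sum_{i\le k_l}Y_{(i)}=\sum_{i\le k}w_iY_{(i)},\qquad \sum_lb_l=1. \tag{2.1}$$

The case $r=1$ gives uniform weights. To treat studentization as well, fix an integer $\nu\ge1$ and put

$$\psi(y)=(y,\dots,y^\nu),\qquad T_n=\Big(\sum_{k_{l-1}<i\le k_l}\psi(Y_{(i)})\Big)_{1\le l\le r}\in(\mathbb R^\nu)^r .$$

A star, as in $m_n^*$ or $T_n^*$, denotes the same statistic for $n$ independent copies of $(\underline X_0,Y_0)$.

### 2.1 Second order properties

The assumptions involve constants $a>0$, $q>0$ and $L\ge1$.

**Assumption 2.1.** $\alpha(j)\le Lj^{-a}$ for all $j\ge1$.

**Assumption 2.2.** For all intervals $J,J'\subset[0,1/L]$, all $M\ge1$ and all $j\ne0$,

$$P(1+|Y_0|^\nu\ge M,\ U_0\in J)\le L|J|M^{-q},$$
$$P(1+|Y_0|^\nu\ge M,\ U_0\in J,\ U_j\in J')\le L|J||J'|M^{-q}.$$

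**Assumption 2.3.** For almost every $u\le1/L$, the law of $Y_0$ given $U_0=u$ dominates $L^{-1}dy$ on a fixed subinterval of $[-L,L]$ of length $1/L$. If $q<2$, we require in addition that $\nu=1$ and that this law dominates $L^{-1}(1+|y|)^{-1-q}dy$ on $\mathbb R$.

Unless stated otherwise, the constants $c,C>0$ depend only on $a,q,\nu,L$ and the $t_l$.

Let $\bar m(u)$ and $\bar v(u)$ be the mean and variance of $Y_0$ given $U_0=u$. Define

$$B_n=\sum_l\frac{b_ln}{k_l}\int_0^{k_l/n}(\bar m(u)-m(\underline x))\,du,\qquad \sigma_n^2=v(\underline x)\sum_iw_i^2,$$

$$\rho_n=\operatorname*{ess\,sup}_{u\le2\tau}\big(|\bar m(u)-m(\underline x)|+|\bar v(u)-v(\underline x)|\big).$$

The next statement is classical in substance. It identifies $B_n$ and $\sigma_n^2$ as the asymptotic bias and variance under independence. We write $\Phi$ for the standard normal distribution function.

**Proposition 2.1.** *Suppose that $|b_l|\le L$ for all $l$ and that $2\tau\le1/L$.*

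*(i) Let Assumptions 2.2 and 2.3 hold with $q>2+\delta$, where $0<\delta\le1$, and let $v(\underline x)>0$. Then*

$$\sup_t\big|P\big(m_n^*(\underline x)-m(\underline x)-B_n\le t\sigma_n\big)-\Phi(t)\big|\le C(k^{-\delta/2}+\rho_n).$$

*(ii) Let $m$, $v$ and the density $h$ of $\underline X_0$ be $C^p$ near $\underline x$, with $h(\underline x)>0$. As $\tau\to0$ we have $\rho_n=O(\tau^{\min(p,2)/d})$. If $\sum_lb_l(k_l/k)^{2j/d}=0$ for $1\le j<p/2$, then $B_n=O(\tau^{p/d})$.*

For $r=\lceil p/2\rceil$, the conditions on the $b_l$ form a Vandermonde system whose solution is bounded in $k$.

**Proof of Proposition 2.1.** (i) We may assume that $\rho_n$ is small. Then $v(\underline x)\ge c$, since $\bar v\ge c$ by Assumption 2.3. Outside an event of probability $Ce^{-ck}$, the $k$-th smallest $U_i$ is at most $2\tau$.

Given the $U_i$, the responses of the neighbors are then independent, with bounded moments of order $2+\delta$. The Berry–Esseen theorem gives the stated bound conditionally, with the conditional mean in place of $m(\underline x)+B_n$.

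Put $m^\circ=\bar m-m(\underline x)$. The sum of $m^\circ(U_i)$ over the $k_l$ nearest neighbors differs from $\sum_im^\circ(U_i)1\{U_i\le k_l/n\}$ by at most $\rho_n|\#\{i:U_i\le k_l/n\}-k_l|$. The latter sum has mean $n\int_0^{k_l/n}m^\circ$ and variance at most $k\rho_n^2$. So the two centerings differ by at most $C\rho_n/\sqrt k$ in $L^1$, which proves (i).

(ii) The average of a $C^p$ function over the sphere of radius $t$ about $\underline x$ is a polynomial in $t^2$ plus $O(t^p)$. Apply this to $h$ and $mh$. If $u$ is the probability of the ball of radius $t$, then $\bar m(u)$ and $u^{2/d}/t^2$ both have this form, the second with a positive constant term. Inversion gives

$$\bar m(u)=m(\underline x)+\sum_{1\le j<p/2}c_ju^{2j/d}+O(u^{p/d}).$$

Integration gives the bound on $B_n$. Using $(v+m^2)h$ as well gives the bound on $\rho_n$. ∎

### 2.2 Asymptotic normality and higher order accuracy

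Put

$$\Delta_1=(k/n)^{1-2/a},\qquad \Delta_2=(k^{a+1}/n^a)^{1/(a+2)},$$

$$\Delta=\begin{cases}\min(\Delta_1,\Delta_2)&\text{if }q>2\text{ and }a\ge q/(q-2),\\ \Delta_2&\text{otherwise.}\end{cases}$$

Note that $\Delta\ge\tau$. The condition $\sum_jj^{2/\delta}\alpha(j)<\infty$ of Rakotomarolahy (2012) implies Assumption 2.1 with $a=q/(q-2)$ for $q=2+\delta$.

Call a Borel set $A\subset(\mathbb R^\nu)^r$ *$D$-simple* if the following holds for every $t\in(\mathbb R^\nu)^r$ and every $l$: the values of $y$ for which $t$, with $\psi(y)$ added to its $l$-th block, lies in $A$ form a union of at most $D$ intervals.

The event $\{m_n(\underline x)\le t\}$ corresponds to a 1-simple set. A set defined by the signs of boundedly many polynomials of bounded degree is $D$-simple with $D$ bounded.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold, and let $n\ge3$ and $\log^3n\le k\le n$. For every $D$-simple set $A$,*

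$$|P(T_n\in A)-P(T_n^*\in A)|\le C\Delta\log^4n, \tag{2.2}$$

*where $C$ also depends on $D$. In particular,*

$$\sup_t|P(m_n(\underline x)\le t)-P(m_n^*(\underline x)\le t)|\le C\Delta\log^4n .$$

*If $\beta(j)\le Lj^{-a}$ for all $j$, then (2.2) holds uniformly over all Borel sets $A$.*

**Theorem 2.2.** *Let $a>0$, $q\ge2$, $r=1$, and let $L$ be large enough. For all large $n$ and all $\log^3n\le k\le n$, there is a process satisfying Assumptions 2.1–2.3, with $\beta(j)\le Lj^{-a}$, for which*

$$\sup_t|P(m_n(\underline x)\le t)-P(m_n^*(\underline x)\le t)|\ge c\min(1,\Delta_1,\Delta_2).$$

Thus the worst-case distance has order $\min(1,\Delta)$, within a factor $\log^4n$, when $q>2$ and $a\ge q/(q-2)$. The same is true when $q\ge2$ and $a\le2$.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1 and Proposition 2.1(i),*

$$\sup_t\big|P\big(m_n(\underline x)-m(\underline x)-B_n\le t\sigma_n\big)-\Phi(t)\big|\le C(k^{-\delta/2}+\rho_n+\Delta\log^4n).$$

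*Suppose also that the hypotheses of Proposition 2.1(ii) hold, including those on the $b_l$, and that $a>2$ and $a\ge q/(q-2)$. Take $k=\lfloor n^Q\rfloor$ with $Q=2p/(2p+d)$. Then the right side tends to zero and $m_n(\underline x)-m(\underline x)=O_P(n^{-Q/2})$.*

The second corollary goes past the normal approximation. Take $r=1$ and $\nu=2$. Let $\hat\sigma^2$ be the sample variance of $Y_{(1)},\dots,Y_{(k)}$. Let $\mu$ be the law of $Y_0$ given $\underline X_0=\underline x$. Let $\epsilon_n$ bound the Hellinger distance between $\mu$ and the law of $Y_0$ given $U_0=u$, for almost all $u\le2\tau$. Put $R_n=\Delta\log^4n+\sqrt k\,\epsilon_n$.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, the statistic $\sqrt k(m_n(\underline x)-m(\underline x))/\hat\sigma$ is within Kolmogorov distance $CR_n$ of Student's statistic for $k$ independent draws from $\mu$.*

*(i) If $\mu$ has a density and $j+2$ moments, the statistic has the $j$-term Edgeworth expansion of the independent case, with remainder $o(k^{-j/2})+O(R_n)$.*

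*(ii) The two-sided Student interval $m_n(\underline x)\pm z\hat\sigma/\sqrt k$, with $k-1$ degrees of freedom, has coverage error $O(k^{-1}+R_n)$ if $\mu$ has a density and four moments. The error is $O(R_n)$ if $\mu$ is Gaussian.*

**Proof of Theorem 2.1.** Write $\Lambda=\log n$. Since $\Delta\ge\tau\ge1/n$, we may assume that $n$ is large and $2\tau\le1/L$. We may also assume $\Delta<1$. Put $Z_i=(U_i,Y_i)$, with law $P_Z$. We compare both samples with one Poisson process.

*Step 1: zones and shells.* Define the shells

$$S_l=\big((k_l-\sqrt k\Lambda)/n,\ (k_l+\sqrt k\Lambda)/n\big],\qquad S=\bigcup_{l=1}^r S_l.$$

Zone $l$ is the interval between $S_{l-1}$ and $S_l$, with zone 1 starting at 0. Since $k\ge\Lambda^3$, each zone has length at least $c\tau$. Zones and shells together form an interval $[0,u_+]$ with $u_+\le2\tau$. Put $\mathcal E=[0,u_+]\times\mathbb R$.

A configuration $\xi$ is a finite set of points $z=(u,y)$ of $\mathcal E$, ranked by their position $u$. Ties have probability zero by Assumption 2.2 and are ignored. Let $N_\xi(u)$ be the number of positions that are at most $u$.

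Call $\xi$ *valid* if $N_\xi(\inf S_l)\le k_l\le N_\xi(\sup S_l)$ for every $l$. In that case the points of zone $l$ have ranks in $(k_{l-1},k_l]$. With $T(\xi)$ defined like $T_n$, put

$$F(\xi)=1\{\xi\text{ is valid},\ T(\xi)\in A\}.$$

The function $F$ depends only on the *summary* of $\xi$. This consists of the count and the sum of $\psi(y)$ in each zone, together with the points lying in the shells.

For $0\le i\le n$, let $\Pi_i$ be a Poisson process on $\mathcal E$ with intensity $(n-i)P_Z$. Put

$$G_i(\xi)=EF(\xi+\Pi_i),\qquad \lambda_i=1+(n-i)\tau,\qquad \nabla_zG(\xi)=G(\xi+z)-G(\xi).$$

We set $\nabla_z=0$ for $z\notin\mathcal E$. We shall use $\lambda_i\le2k$ and $\sum_i1/\lambda_i\le C\Lambda/\tau$.

A point has *size* $M\in\{1,2,4,\dots\}$ if $M\le1+|y|^\nu<2M$. For such a point, with $q'=\min(q,2)$, put

$$\omega_i(z)=\omega_i(M)=\min\big(1,\ \lambda_i^{-1/2}+M\lambda_i^{-1/q'}\big).$$

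Splitting the sum at $M=\lambda_i^{1/q'}$ gives

$$\sum_M\omega_i(M)^2M^{-q}\le C\Lambda/\lambda_i. \tag{2.3}$$

Let $\mathcal E_M$ be the set of points of size $M$ that lie in the zones.

A rectangle is a product of two intervals. Let $\|\varphi\|_*$ be the supremum of $|\int\varphi\,d\gamma|$ over finite signed measures $\gamma$ with $|\gamma(R)|\le1$ for all rectangles $R$. This norm dominates the supremum norm. Decomposing $\chi$ into monotone functions shows that, for an interval $J$,

$$\|1_J(u)\chi(y)\|_*\le C\big(\sup|\chi|+\text{total variation of }\chi\big).$$

In the $\beta$-mixing case, read $\|\cdot\|_*$ as the supremum norm throughout. The variation estimates below, which are the only use of the simplicity of $A$, are then not needed.

*Step 2: smoothing.* We claim that, uniformly in $\xi$,

$$|\nabla_zG_i(\xi)|\le C\omega_i(z), \tag{2.4}$$

$$|\nabla_{z'}\nabla_zG_i(\xi)|\le C\Omega_i(z,z'),\qquad \Omega_i(z,z')=\omega_i(z)\big[\omega_i(z')+1\{u,u'\in S\}\big]. \tag{2.5}$$

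We also claim that, as functions of $z$,

$$\|1_{\mathcal E_M}\nabla_zG_i(\xi)\|_*\le C\omega_i(M),\qquad \|1\{u\in S\}\nabla_zG_i(\xi)\|_*\le C, \tag{2.6}$$

$$\|1_{\mathcal E_M}\nabla_{z'}\nabla_zG_i(\xi)\|_*\le CMM'/\lambda_i\quad\text{if }q\ge2\text{ and }z'\text{ has size }M'. \tag{2.7}$$

We drop the index $i$ in this step.

*(a) A point in a zone.* By Assumption 2.3, the part of $\Pi$ in a given zone contains two Poisson families, independent of each other and of the rest, of mean sizes at least $c(\lambda-1)$. In the first family the responses are independent and uniform on the fixed interval. In the second they have the same law if $q\ge2$, and a standard symmetric $q$-stable law if $q<2$.

Suppose $q\ge2$. The map $(y_1,\dots,y_\nu)\mapsto\sum\psi(y_j)$ has a Vandermonde Jacobian. So the sum of $\psi$ over a group of $\nu$ points of the second family is, with a fixed positive probability, uniform on a fixed cube. Let $N'$ be the number of disjoint groups for which this happens, and call their total the *noise*. If $q<2$, let $N'$ be the size of the second family and let the noise be its sum.

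In both cases $P(N'\le c\lambda)\le Ce^{-c\lambda}$. Given $N'\ge1$, the noise has independent coordinates with unimodal densities bounded by $CN'^{-1/q'}$. Translating it by a vector $t$ therefore changes its law by at most $C|t|N'^{-1/q'}$ in total variation.

Let $H$ be a bounded function of the summary. Let $g$ be either the constant 1, or the indicator of $\{N_\xi(u)<k_l\}$ for some $u\in S_l$, or its complement. We show that for $z$ in a zone,

$$|E(g\,\nabla_zH)(\xi+\Pi)|\le C\omega(z)\sup|H|. \tag{$*$}$$

First replace the response of $z$ by a fresh uniform response. Conditioning on everything except the noise shows that this costs at most $C\omega(z)\sup|H|$.

Adding the new point now amounts to increasing the size of the first family by one. Let $\pi$ be the Poisson mass function of this size. With the rest of the configuration fixed, $g$ is a monotone indicator in this size, so $\pi g$ is unimodal. Summation by parts bounds the remaining term by $2\max\pi\cdot\sup|H|\le C\lambda^{-1/2}\sup|H|$. This proves $(*)$.

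*(b) A point in a shell.* Let $z=(u,y)$ with $u\in S_l$, and put $g(\xi)=1\{N_\xi(u)<k_l\}$. Let $z_l$ be any point of zone $l$ with response $y$, and let $z_{l+1}$ be such a point of zone $l+1$. Adding $z_{r+1}$ means adding nothing. Then

$$\nabla_zF=g\,\nabla_{z_l}F+(1-g)\,\nabla_{z_{l+1}}F. \tag{2.8}$$

Indeed, suppose $g(\xi)=1$. The left validity inequality at $S_l$ holds for both $\xi+z$ and $\xi+z_l$, and their counts at all other shell endpoints agree. When they are valid, both put the new point in block $l$, and each old point lies in the same block in both.

Suppose $g(\xi)=0$. The right inequality at $S_l$ holds for both $\xi+z$ and $\xi+z_{l+1}$, and the other counts again agree. When they are valid, their blocks again contain the same responses.

Now (2.4) follows from $(*)$ and (2.8). If $z$ and $z'$ both lie in shells, (2.5) follows from (2.4). Otherwise we may assume by symmetry that $z$ lies in a zone. Split $\Pi$ into independent halves $\Pi'$ and $\Pi''$. The function

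$$H(\xi)=E\nabla_{z'}F(\xi+\Pi')$$

depends only on the summary and is bounded by $C\omega(z')$. Applying $(*)$ to $H$ and $\Pi''$ gives (2.5).

*(c) Variation in $y$.* Since $A$ is $D$-simple, $y\mapsto F(\xi+z_l)$ has variation at most $2D$. In (2.8), $g$ is the indicator of an interval of values of $u$. This gives the second bound of (2.6).

For $z$ in a zone, consider $EH(\xi+\Pi''+z)$, where $H$ is either $EF(\cdot+\Pi')$ or the function used in (b). It does not depend on the position of $z$ within the zone. Condition on everything except the noise of $\Pi''$.

The variation in $y$ is always at most $C$. When $N'>c\lambda$, the function is also Lipschitz in $\psi(y)$ with constant $C\lambda^{-1/q'}\sup|H|$. The curve $\psi$ has length at most $CM$ on $\{1+|y|^\nu<2M\}$. So the variation on this set is at most

$$C\min\big(1,\ M\lambda^{-1/q'}\sup|H|+e^{-c\lambda}\big).$$

With (2.4) and (2.5), this gives the first bound of (2.6) and also (2.7).

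*Step 3: replacing the observations.* Let $\xi_i$ consist of those of $Z_1,\dots,Z_i$ that lie in $\mathcal E$. Put $\varphi_i(z)=\nabla_zG_i(\xi_{i-1})$. This function is $\mathcal F_{i-1}$-measurable, and $\varphi_1$ is deterministic.

Set $\Omega_i=0$ outside $\mathcal E^2$. Let $(Z,Z')$ be two distinct observations, or two independent variables of law $P_Z$, and let $U$ be the position of $Z$. We have $|S|\le C\tau\Lambda/\sqrt k$. Hence Assumption 2.2, (2.3) and the Cauchy–Schwarz inequality give

$$E[\Omega_i(Z,Z');U\notin S]\le\frac{C\tau^2\Lambda}{\lambda_i},\qquad E[\Omega_i(Z,Z');U\in S]\le\frac{C\tau^2\Lambda^3}{\sqrt k\,\lambda_i}. \tag{2.9}$$

Let $\Pi^\circ$ be a Poisson process on $\mathcal E$ with intensity $P_Z$. Then $G_{i-1}(\xi)=EG_i(\xi+\Pi^\circ)$. Adding the points of $\Pi^\circ$ one at a time and using (2.5) gives

$$\Big|G_{i-1}(\xi)-G_i(\xi)-\int\nabla_zG_i(\xi)\,dP_Z(z)\Big|\le C\iint\Omega_i\,dP_Z\,dP_Z.$$

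Also $G_i(\xi_i)-G_i(\xi_{i-1})=\varphi_i(Z_i)$. Summing over $i$ and using (2.9),

$$EF(\xi_n)-EF(\Pi_0)=\sum_{i=1}^nE\Big[\varphi_i(Z_i)-\int\varphi_i\,dP_Z\Big]+O(\tau\Lambda^4). \tag{2.10}$$

The increments of $\varphi$ are

$$\varphi_{j+1}(z)-\varphi_j(z)=\nabla_{Z_j}\nabla_zG_{j+1}(\xi_{j-1})-E^\circ\big[\nabla_zG_{j+1}(\xi_{j-1}+\Pi^\circ)-\nabla_zG_{j+1}(\xi_{j-1})\big], \tag{2.11}$$

where $E^\circ$ averages over $\Pi^\circ$. The last bracket is a sum of second differences. So for $j<i$,

$$|\varphi_{j+1}(z)-\varphi_j(z)|\le C\Omega_i(z,Z_j)+C\int\Omega_i(z,z')\,dP_Z(z'). \tag{2.12}$$

We split each $\varphi_i$ in (2.10) into its restrictions to the zones and to the shells. Zone points of size $M>n^{2/q}$ contribute $O(\tau/n)$, because $|\varphi_i|\le1$. Only $O(\Lambda)$ sizes remain. Mixing enters through the following lemma, proved in the appendix.

**Lemma 2.1.** *Let $1\le\ell\le n$ and $\kappa\ge1$. Let $\varphi$ be an $\mathcal F_s$-measurable random function with $\|\varphi\|_*\le1$. Let $\Gamma$ be an $\mathcal F^{s+\ell}$-measurable random measure of total mass at most $\kappa$, with $E\Gamma\le nP_Z$. Then*

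$$\Big|E\int\varphi\,d(\Gamma-E\Gamma)\Big|\le C\kappa\,\ell^{-a}\Lambda^2 .$$

*Step 4: the zones contribute at most $C\Delta_2\Lambda^3$.* Take $\ell=\lceil\Delta_2/\tau\rceil$. Then $\tau\ell\le2\Delta_2$ and $n\ell^{-a-1}\le\Delta_2$.

For $s=1,1+\ell,1+2\ell,\dots$, replace $\varphi_i$ by $\varphi_s$ on the time block $s+\ell\le i<s+2\ell$, $i\le n$. For $i\le\ell$, replace it by $\varphi_1$, whose contribution is zero. By (2.9) and (2.12), these replacements cost at most $C\tau\ell\Lambda^2$.

Fix a time block and a size $M$. Let $K$ be the number of its observations in $\mathcal E_M$, and put $\kappa=\lceil1/\omega_s(M)\rceil$. Let $\Gamma$ be the counting measure of these observations if $K\le\kappa$, and zero otherwise. By (2.4), the truncation costs at most

$$C\omega_s(M)E[K;K>\kappa]\le C\omega_s(M)^2EK(K-1)\le C\ell^2\tau^2\omega_s(M)^2M^{-q}.$$

We sum over sizes with (2.3), and over blocks with $\ell/\lambda_s\le\sum_{i=s}^{s+\ell-1}1/\lambda_i$. The total is at most $C\tau\ell\Lambda^2$.

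By (2.6) and Lemma 2.1, each truncated term is at most $C\ell^{-a}\Lambda^2$. There are at most $C\Lambda n/\ell$ of them. This proves the claim.

*Step 5: if $\Delta=\Delta_1<\Delta_2$, the zones contribute at most $C\Delta_1\Lambda^3$.* Here $q(1-1/a)\ge2$, and $a>2$ because $\Delta_1<1$. Write $\varphi_i=\varphi_1+\sum_{j<i}(\varphi_{j+1}-\varphi_j)$.

Consider the event that $Z_j$ lies in $\mathcal E$ and has size $M'$. On it, (2.7) and (2.11) bound the norm of $1_{\mathcal E_M}(\varphi_{j+1}-\varphi_j)$ by $CMM'/\lambda_j$. We bound the corresponding term of (2.10) either directly by Assumption 2.2, or by Lemma 2.1 with $\kappa=1$. This gives

$$\frac{CMM'}{\lambda_j}\min\big\{\tau^2\max(M,M')^{-q},\ (i-j)^{-a}\Lambda^2\big\}.$$

On $\{Z_j\notin\mathcal E\}$ the norm is at most $C\tau M/\lambda_j$, so the same bound holds with $M'=1$.

For $x,y>0$ we have $\sum_{\ell\ge1}\min(x,y\ell^{-a})\le Cx^{1-1/a}y^{1/a}$. The sum over $i>j$ is therefore at most

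$$C\tau^{2-2/a}\,\frac{\Lambda}{\lambda_j}\,\frac{MM'}{\max(M,M')^2}.$$

The last fraction has a bounded sum over $M'$. Summing over the $O(\Lambda)$ sizes $M$ and over $j$ proves the claim.

*Step 6: the shells contribute at most $C\Delta\Lambda^4$.* Repeat the blocking of Step 4 with the longer blocks $\ell=\lceil\sqrt k\,\Delta/\tau\rceil$. By the second part of (2.9), the replacements cost at most $C\tau\ell\Lambda^4/\sqrt k\le C\Delta\Lambda^4$.

In each time block take all shell observations together, and truncate at $\kappa=1$. By (2.4), the cost per block is at most

$$C\sum_{i\ne j}E[\omega_s(Z_i);U_i,U_j\in S]\le C\ell^2\tau^2\Lambda^3/(\sqrt k\,\lambda_s).$$

These costs again sum to at most $C\Delta\Lambda^4$.

By (2.6) and Lemma 2.1, the truncated terms sum to at most $Cn\ell^{-a-1}\Lambda^2$. If $\Delta=\Delta_2$, then $n\ell^{-a-1}\le\Delta$ as in Step 4. Otherwise $\Delta=\Delta_1$ and $a>2$, so $n\ell^{-a-1}\le n\tau^2k^{-(a+1)/2}\le\tau\le\Delta$.

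*Step 7: conclusion.* We have proved that $|EF(\xi_n)-EF(\Pi_0)|\le C\Delta\Lambda^4$. By Poisson tail bounds, $\Pi_0$ is invalid with probability at most $Ce^{-c\Lambda^2}\le C/n$. Taking for $A$ the whole space shows that $\xi_n$ is invalid with probability at most $C\Delta\Lambda^4$.

When $\xi_n$ is valid, $T(\xi_n)=T_n$. Hence $|P(T_n\in A)-EF(\Pi_0)|\le C\Delta\Lambda^4$. The independent sample satisfies the same assumptions with the same $P_Z$, so this also holds for $T_n^*$. This proves (2.2). ∎

**Proof of Theorem 2.2.** Put $\Delta_0=\min(1,\Delta_1,\Delta_2)\ge\tau$ and

$$\ell=2\lceil\Delta_0/\tau\rceil,\qquad \eta=\min\big(1,\sqrt k/(8\ell)\big),\qquad \theta=c_0\tau^2/\eta^2 .$$

Then $\ell\le4\Delta_0/\tau$ and $\eta\ge\tau/32$. For a small constant $c_0$ we have $\theta\le1/4$ and $\theta\eta\le\tau/64$. The definitions of $\Delta_1$ and $\Delta_2$ give

$$\theta=c_0\max(\tau^2,64\tau^2\ell^2/k)\le Cc_0\ell^{-a}.$$

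*Construction.* Cut time into runs, starting a new run at each time independently with probability $1/\ell$. Each run is independently *special* with probability $\theta$.

In a special run, all responses equal a single $\mathcal N(0,1)$ variable. Each observation of the run is independently *planted* with probability $\eta$. A planted $U_i$ is uniform on $[0,\tau/2]$, and the others are uniform on $[0,1]$. The resulting density $f_1$ is at most $1+2\eta/\tau$.

In an ordinary run, the responses are independent $\mathcal N(0,1)$ variables. The $U_i$ are independent with density $(1-\theta f_1)/(1-\theta)$, which lies in $[0,4/3]$.

Given the runs and their types, responses and positions are independent. Finally, $\underline X_i-\underline x$ has length $U_i^{1/d}$ and an independent uniform direction.

*The assumptions.* Each $U_i$ is uniform. The density of $(U_0,U_j)$ is at most $(4/3)^2+\theta(1+2\eta/\tau)^2\le C$. Each response is $\mathcal N(0,1)$ and independent of all the positions. So Assumptions 2.2 and 2.3 hold.

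The observations are conditionally independent outputs of a Markov chain, whose state is either "ordinary" or the common response. This chain is resampled from its stationary law with probability $1/\ell$ at each step. Hence $\beta(j)\le2\theta e^{-j/\ell}\le Cj^{-a}$.

*The distance.* Let $n_j$ be the number of the $k$ nearest neighbors that lie in run $j$. Put $V=k^{-1}\sum n_j(n_j-1)$, the sum being over special runs. Given the runs, types and positions, $\sqrt k\,m_n(\underline x)$ is $\mathcal N(0,1+V)$. On the other hand, $\sqrt k\,m_n^*(\underline x)$ is $\mathcal N(0,1)$. Their Kolmogorov distance is thus at least

$$E\big[\Phi(1)-\Phi((1+V)^{-1/2})\big]\ge c\,E\min(1,V).$$

Number the runs starting from time 1. They are independent and identically distributed. Let $N_j$ be the number of planted observations in run $j$, and put $J=\lfloor n/(2\ell)\rfloor\ge k/8-1$. By binomial tail bounds, the following hold outside an event of probability $Ce^{-ck}$:

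- the first $J$ runs end by time $n$;
- the first $4J$ runs cover $\{1,\dots,n\}$;
- at most $3k/4$ unplanted observations of the sample fall in $[0,\tau/2]$.

Put $\eta'=\eta(e^{1/\sqrt k}-1)$, so that $\eta'\ell\le1/4$. For a special run,

$$Ee^{N_j/\sqrt k}=\frac{1+\eta'}{1-\eta'(\ell-1)}\le1+\frac{4\eta\ell}{\sqrt k}.$$

Therefore

$$P\Big(\sum_{j\le4J}N_j>k/4\Big)\le\exp\big(8n\theta\eta/\sqrt k-\sqrt k/4\big)\le e^{-\sqrt k/8}.$$

So with probability $1-o(1/n)$, every planted observation of the first $J$ runs is among the $k$ nearest neighbors. On this event $V\ge\sum_{j\le J}V_j$, where $V_j=\min(1,N_j(N_j-1)/k)$.

With probability at least $c\theta$, a run is special and has a length $\ell'\in[\ell,2\ell]$. For such a run,

$$E[N_j(N_j-1);N_j\le\sqrt k]=\ell'(\ell'-1)\eta^2P\big(\mathrm{Bin}(\ell'-2,\eta)\le\sqrt k-2\big)\ge c\ell^2\eta^2,$$

by Markov's inequality. Hence $J\,EV_1\ge cn\theta\eta^2\ell/k\ge c\Delta_0$.

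Since $\min(1,\sum V_j)\ge1-\prod(1-V_j)$, independence gives $E\min(1,V)\ge c\Delta_0-o(1/n)$. As $\Delta_0\ge1/n$, the theorem follows. ∎

**Proof of Corollaries 2.1 and 2.2.** Corollary 2.1 combines Theorem 2.1 with Proposition 2.1.

For Corollary 2.2, a level set of the studentized estimate is determined by the signs of three polynomials of degree at most two in $T_n$. So Theorem 2.1 applies to it.

In the independent sample, the responses of the neighbors are independent given the $U_i$. Their positions are at most $2\tau$ outside an event of probability $Ce^{-ck}\le C/n$. Squared Hellinger distance is subadditive over products. So these responses are within total variation $C(\sqrt k\,\epsilon_n+1/n)$ of a sample from $\mu$. This proves the first assertion.

Hall (1987) proved that, for a nonsingular law with $j+2$ moments, Student's statistic has distribution function

$$\Phi(t)+\sum_{i=1}^jk^{-i/2}p_i(t)\Phi'(t)+o(k^{-j/2}),$$

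uniformly in $t$. Here the $p_i$ are polynomials and $p_1$ is even. This gives (i).

For (ii), take $j=2$. The term in $p_1$ cancels for a symmetric interval, and Student and normal quantiles differ by $O(1/k)$. For Gaussian $\mu$, the Student interval from an independent sample is exact. ∎

**Remark 2.1.** Let $k=\lfloor n^Q\rfloor$ with $0<Q<1$, and let $a>2$, $q>2$ and $a\ge q/(q-2)$. Theorems 2.1 and 2.2 show that, for uniform weights and $L$ large, the effect of dependence is $o(k^{-j/2})$ uniformly over the class if and only if

$$Q<\max\Big\{\frac{2a}{2a+2+j(a+2)},\ \frac{2a-4}{2a-4+ja}\Big\}.$$

**Remark 2.2.** Rakotomarolahy (2012) has no condition on pairs, but for a general regression process some such condition is needed. Suppose each observation repeats the previous one with probability $1/2$ and is otherwise fresh, with $Y$ standard normal and independent of $\underline X$. This process mixes geometrically. Its run lengths have mean 2 and second moment 6. With uniform weights, the limit of $\sqrt k\,m_n(\underline x)$ is therefore $\mathcal N(0,3)$ rather than $\mathcal N(0,1)$.

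**Remark 2.3.** Our results concern laws, and convergence of moments is not claimed. Smoothly varying weights are not covered. The process in Theorem 2.2 depends on $(n,k)$ and is not a delay embedding. Sharpness is not claimed when $q<2$, or when $a>2$ and $q(1-1/a)<2$.

## 3 Application to autoregressive modelling

Consider a stationary series

$$X_{i+1}=m(\underline X_i)+\sigma(\underline X_i)e_{i+1},\qquad \underline X_i=(X_{i-d+1},\dots,X_i),\qquad Y_i=X_{i+1}.$$

The innovations are identically distributed and independent of the past. We suppose the following.

- The innovation density is bounded, continuous and positive, and $P(|e_1|^\nu>M)=O(M^{-q})$. If $q<2$, we take $\nu=1$ and a density of exact order $(1+|y|)^{-1-q}$.
- The functions $m$, $\sigma$ and $h$ are continuous at $\underline x$, with $h(\underline x)>0$ and $\inf\sigma>0$.
- For $1\le j<d$ we have $(x_1,\dots,x_{d-j})\ne(x_{j+1},\dots,x_d)$. This excludes only a Lebesgue null set of points $\underline x$.

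Assumption 2.3 and the first part of Assumption 2.2 then hold for $L$ large.

For the pair bound, note that $d$ consecutive values have a bounded density given the earlier ones. Also, $\{U_0\in J\}$ corresponds to a set of volume at most $C|J|$. There are four cases.

- If $j>d$, condition on the series up to time 1.
- If $j=d$, then $Y_0$ is a coordinate of $\underline X_d$ and is bounded on the event. Condition on the series up to time 0.
- If $j\le-d$, integrate first over $Y_0$ and then over $\underline X_0$.
- If $0<|j|<d$, the event is empty once the neighborhood of $\underline x$ is small.

Suppose the series is geometrically $\beta$-mixing, so that $a$ may be taken arbitrarily large. For $k\ge\log^3n$ and every $\varepsilon>0$, Theorem 2.1 bounds the total variation distance between the laws of $m_n(\underline x)$ and $m_n^*(\underline x)$ by $O(n^\varepsilon k/n)$. This includes Cauchy innovations.

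Suppose in addition that the innovations are standard Gaussian and that $m$, $\sigma$ and $h$ are $C^2$ near $\underline x$. The conditional density of the response, divided by that of $\mu$, is then a $C^2$ function of the regressor with values in $L^2(\mu)$. Its linear term cancels on spheres, so $\epsilon_n=O(\tau^{2/d})$. By Corollary 2.2, the ordinary Student interval computed from the neighbors has coverage error

$$O\big(n^\varepsilon k/n+\sqrt k\,(k/n)^{2/d}\big).$$

For $k=\lfloor n^Q\rfloor$ with $0<Q<\min\{1/2,\ 4/(3d+4)\}$, this error is $o(1/k)$.

## 4 Conclusion

Under Assumptions 2.1–2.3, with block weights and $k\ge\log^3n$, strong mixing changes the law of the $k$-NN regression estimate by at most $C\Delta\log^4n$. When $q>2$ and $a\ge q/(q-2)$, the order $\min(1,\Delta)$ cannot be improved. Asymptotic normality follows as a first order consequence. When $\Delta$ and the local variation of the response law are small enough, the higher order terms are also those of an independent sample.

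## 5 Appendix

**Proof of Lemma 2.1.** In the $\beta$-mixing case, replacing $\Gamma$ by an independent copy changes $E\int\varphi\,d\Gamma$ by at most $2\kappa\beta(\ell)$. This is the claim.

In the $\alpha$-mixing case, put $\gamma=E(\Gamma\mid\mathcal F_s)-E\Gamma$. By the definition of $\|\cdot\|_*$, it suffices to bound $E\sup_R|\gamma(R)|$, the supremum being over rectangles.

The covariance inequality of Ibragimov (1962) gives $E|E(W\mid\mathcal F_s)-EW|\le4\alpha(\ell)\|W\|_\infty$ for every bounded $\mathcal F^{s+\ell}$-measurable $W$. Let $R_1,\dots,R_N$ be disjoint sets and let $\varepsilon_j$ be independent random signs. Since $|\sum\varepsilon_j\Gamma(R_j)|\le\kappa$, Jensen's inequality gives

$$E\max_j|\gamma(R_j)|\le E\Big|\sum_j\varepsilon_j\gamma(R_j)\Big|\le4\kappa\alpha(\ell). \tag{5.1}$$

Using quantiles, cut each axis into $O(n^{a+1})$ consecutive cells. Each cell is either a single point or an interval of marginal probability at most $n^{-a-1}$. Group the cells dyadically, in $O(\Lambda)$ levels.

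A union of consecutive cells is a disjoint union of at most two groups from each level. Applying (5.1) to each pair of levels bounds the expected supremum over grid rectangles by $C\kappa\alpha(\ell)\Lambda^2$.

Any rectangle $R$ lies between grid rectangles $R_-\subset R_+$ with $E\Gamma(R_+\setminus R_-)\le4n^{-a}$. Since $\Gamma$ is nonnegative,

$$|\gamma(R)|\le\max\big(|\gamma(R_-)|,|\gamma(R_+)|\big)+4n^{-a}.$$

As $\ell\le n$ and $\kappa\ge1$, the lemma follows. ∎
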